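# Teamwork Reinforcement Learning with Lipschitz or Smooth Concave Utilities: Near-Optimal Round Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In teamwork reinforcement learning (RL), agents own disjoint blocks of a Markov decision process, and a team lead coordinates them to maximize a concave function of their occupancy measures. Yu *et al.* (2022) proved an $O(1/T)$ rate after $T$ communication rounds. We determine the optimal rate for planning in this model, up to logarithmic factors. Let $H=1/(1-\gamma)$, and let each state-action feature have Euclidean norm at most one. We give a deterministic protocol with error $\widetilde O(L(H/T)^{3/2})$ for $L$-Lipschitz concave utilities and $\widetilde O(L(H/T)^{3})$ for $L$-smooth ones, both in the Euclidean norm, once $T$ exceeds $H$ by a polylogarithmic factor. It needs neither strong concavity nor full support, and it transmits only boundary quantities and utility contributions, at logarithmic precision. A matching worst-case lower bound holds for $\gamma\ge1/2$ and all randomized protocols whose messages have length polynomial in the size of the team's interface. The bounds concern communication; the lead's computation is not counted.

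## 1 Introduction

The teamwork RL model of Yu *et al.* (2022) describes a task whose state space is divided among several agents. Each agent knows its own block. A team lead knows how the blocks connect and how the team is evaluated. Since no participant sees the whole process, the main cost of planning is the number of exchanges between the agents and the lead.

Yu *et al.* prove an $O(1/T)$ rate for an augmented Lagrangian method (their Theorem 1) and transfer it to the team's policy (their Theorem 2). The policy guarantee assumes a Lipschitz utility with a smooth conjugate, and an optimal occupancy measure with full support. Its dependence on the horizon and the number of states is not specified. For general affinely constrained problems, first-order methods cannot improve on $1/T$, or on $1/T^2$ under strong convexity (Ouyang and Xu, 2021). A faster method must therefore use the structure of the decision process.

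Faster rates were recently found for simpler feasible sets. Karmarkar *et al.* (2026) obtain $\widetilde O(T^{-3/2})$ for games between a simplex and a Euclidean ball, which corresponds to one state and the utility $-\|y\|_2$. Martínez-Rubio *et al.* (2026) and Loginov *et al.* (2026) obtain $\widetilde O(T^{-3})$ for smooth minimization over a known $\ell_1$ ball. These results do not cover a feasible set defined by flow constraints that are distributed among the participants.

We consider concave utilities whose supergradients are $\nu$-Hölder with constant $L$, for $\nu\in[0,1]$, and features of norm at most one. Our contributions are the following.

- We give a protocol that finds an $\varepsilon$-optimal policy in
$$\widetilde O\Big(H\min\big\{d,\ 1+(L/\varepsilon)^{\frac{2}{3(1+\nu)}}\big\}\Big)$$
rounds, where $d$ is the dimension of the utility's argument (Theorem 2). The numbers of states and actions enter only logarithmically.
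- We introduce a proximal step that penalizes growth beyond the running maximum of earlier iterates. It gives the fast rate over any convex subset of the simplex with a positive point (Theorem 1). It also lets the team enforce the flow constraints in $\widetilde O(H)$ rounds per step (Lemma 3).
- For $\gamma\geq 1/2$ and large $L/\varepsilon$, we prove that $\Omega\big(H(L/\varepsilon)^{2/(3(1+\nu))}\big)$ rounds are necessary on two-agent instances of polynomial size (Theorem 3). The bound allows randomization, arbitrary local computation and any polynomial message length.

## 2 The Teamwork RL Model

### 2.1 Problem Formulation

Take a finite Markov decision process (MDP) with states $\mathcal S$, action sets $\mathcal A(s)$, kernel $P$, discount $\gamma\in(0,1)$ and initial distribution $\Xi$. Let $n$ be the number of state-action pairs. A stationary policy $\pi$ has the normalized occupancy measure
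$$x^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a).$$
Unmarked norms are Euclidean, and $\|v\|_q^2=\sum_sq_sv_s^2$ for a weight vector $q$.

**Blocks and boundaries** Agent $i\in[N]$ owns a block $\mathcal S_i$ and knows the transitions within it and the restriction of $\Xi$ to it. The lead knows the transitions between different blocks. The set $O_i$ consists of the states of $\mathcal S_i$ from which another block can be entered in one step, and $I_i$ of those that can be entered from another block. Workflow controls are treated as the actions of outgoing states.

**Team objective** Agent $i$ also knows a matrix $C_i$ with at least one row, and contributes $C_ix_i$, where $x_i$ is its part of $x$. Write $Cx=(C_1x_1,\dots,C_Nx_N)\in\mathbb R^d$. The lead knows a utility $\rho$, and the team solves
$$R^*=\max_\pi R(\pi),\qquad R(\pi)=\rho(Cx^\pi).$$

**Assumption 1.** Every column of $C$ has norm at most $1$. The function $\rho:\mathbb R^d\to\mathbb R$ is concave, and its supergradients on the unit ball have norm at most $G$, where $G>0$. For some $\nu\in[0,1]$, all supergradients $z,z'$ at distinct points $y,y'$ satisfy $\|z-z'\|\le L\|y-y'\|^\nu$.

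Smooth utilities have $\nu=1$. A concave $G$-Lipschitz utility on a convex domain has $\nu=0$ and $L=2G$, after the extension $y\mapsto\sup_{y'}\{\rho(y')-G\|y-y'\|\}$. For unnormalized occupancies and columns of norm at most $c$, apply the results to $y\mapsto\rho(cHy)$.

**Rounds** In one round, every agent sends the lead a message and receives a reply. At the end, each agent outputs its local policy. The sizes and scalar parameters are public. The *interface size* is
$$m=d+\sum_i\Big(|I_i|+\sum_{s\in O_i}|\mathcal A(s)|\Big).$$
An iteration of Yu *et al.* (2022) transmits $\Theta(m)$ real numbers. Throughout, we put
$$\Lambda=\log\big(2+ndH+(G+L)/\varepsilon\big),\qquad \Gamma=\min\big\{d,\ 1+(L/\varepsilon)^{\frac2{3(1+\nu)}}\big\}.$$

## 3 An Optimization Framework for Teamwork RL

In this section, $\mathcal X$ is any compact convex subset of the probability simplex in $\mathbb R^n$ that contains a strictly positive point. We maximize $\rho(Cx)$ over $\mathcal X$ through proximal calls, which Section 4 implements.

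### 3.1 Proximal Steps with a Running Maximum

Let $D(u\|x)=\sum_j\big(u_j\log(u_j/x_j)-u_j+x_j\big)$, and let $\vee$ denote the coordinatewise maximum. For positive *anchors* $p,w$, define
$$\Omega_{p,w}(x)=D(x\|p)+D(x\vee w\|w).$$
We will take $p$ to be the last iterate and $w$ the maximum of all iterates so far.

**Lemma 1.** *The function $\Omega_{p,w}$ is convex, and its Bregman divergence lies between $D$ and $2D$. For $x>0$ and $u\ge0$,*
$$\langle\nabla\Omega_{p,w}(x),u-x\rangle\le \big[D(u\|p)+D(u\|w)\big]-\big[D(u\|x)+D(u\|x\vee w)\big]-D(x\|p).\tag{1}$$
*Moreover:*

- *(a) $D(u\|x)\ge\sum_j(u_j-x_j)^2/(2\max\{u_j,x_j\})$.*
- *(b) $D(u\|x')\le D(u\|x)+\|x'-x\|_1$ whenever $x'\ge x$.*
- *(c) $\|(w-2u)_+\|_1\le2D(u\|w)$.*
- *(d) $\langle t,u-x\rangle\le D(u\|x)+\sum_jx_jt_j^2$ whenever $\|t\|_\infty\le1$.*

For a shadow reward $\theta\in\mathbb R^d$, put
$$x(\theta)=\operatorname*{argmin}_{x\in\mathcal X}\ \Omega_{p,w}(x)-\langle\theta,Cx\rangle .$$
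This point is strictly positive, because the entropy has slope $-\infty$ at zero. Pinsker's inequality makes $\Omega_{p,w}$ 1-strongly convex in $\ell_1$ on the simplex, so
$$\|x(\theta)-x(\theta')\|_1\le\|\theta-\theta'\|.\tag{2}$$
A *$\delta$-accurate call* returns a vector $\hat x$ and a *report* $\hat y$ such that
$$\frac{\delta}{4n}\le\hat x_j-x(\theta)_j\le\frac\delta n\ \ \text{for all }j,\qquad\|\hat y-Cx(\theta)\|\le2\delta,\qquad\|\hat y\|\le1.\tag{3}$$
The agents hold $\hat x$, $p$ and $w$ blockwise. The lead uses only the reports.

### 3.2 A Level Method with Subspace Centers

**The center** Fix an integer $K\ge96$, and set $\alpha=K/48$ and $\tau=\sqrt\alpha/8$. Let $V\subset\mathbb R^{d+1}$ be a compact convex set with nonempty interior, and let $U$ be a subspace with orthogonal projector $\Pi_U$. For $\xi\in\Pi_UV$, let $\zeta(\xi)$ be the point of least norm in $\{\zeta\in V:\Pi_U\zeta=\xi\}$. Give $\xi$ the density proportional to $\exp(-\alpha\|\zeta(\xi)\|^2/2)$ on $\Pi_UV$, and define
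$$\operatorname{cen}(V,U)=\mathbb E\,\zeta(\xi)\in V.$$
For $U=\{0\}$, the distribution is a point mass.

Given cut normals $g_1,g_2,\dots$, start from $U_0=\{0\}$ and set
$$U_t=\begin{cases}U_{t-1}+\mathbb Rg_t&\text{if }\operatorname{dist}(g_t,U_{t-1})>\tau,\\ U_{t-1}&\text{otherwise.}\end{cases}\tag{4}$$

**Lemma 2** (Slowly varying cuts)**.** *Let $V_0\supseteq\dots\supseteq V_K$ be compact convex subsets of $\{\|\zeta\|\le4\}$, and let $V_K$ contain a ball of radius $r_0\le1$. Put $\zeta_t=\operatorname{cen}(V_{t-1},U_{t-1})$, and suppose that $\langle g_t,\zeta-\zeta_t\rangle\le-1$ for all $\zeta\in V_t$. If the matrix with columns $g_t-g_{t-1}$, $2\le t\le K$, has nuclear norm at most $\mathcal N$, where $\mathcal N\ge1$, then*
$$K\le8\log(K/r_0)\,\min\{d+1,\ 16\mathcal N^{2/3}\}.$$

**One phase** A phase starts from a point $y_0$ with value $f_0=\rho(y_0)$ and supergradient $z_0$. Its aim is to gain $\Delta$. Put
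$$Q=\max\{1,(L/\Delta)^{1/(1+\nu)}\},\qquad Z=G+4\Delta Q,\qquad\Phi=2\log n+1.$$
Let $K$ be the least integer $K\geq96$ with
$$K>8\log(3QK)\min\{d+1,\ 16(4Q\Phi)^{2/3}\}.\tag{5}$$
Parametrize affine functions by
$$\ell_\zeta(y)=f_0+\langle z_0,y-y_0\rangle+\Delta\langle\zeta,g(y)\rangle,\qquad g(y)=\big(Q(y-y_0),\,1\big).$$
The lead searches within $V_0=\{\zeta:\|\zeta\|\le4,\ \ell_\zeta\ge\rho\text{ on the unit ball}\}$.

**Algorithm 1** Level method for the team utility

Make one call with $p=w=\mathbf 1/n$ and $\theta=0$. Let the list $\mathcal Y$ contain its report, and set $\Delta=2G/7$. While $7\Delta>\varepsilon/2$:

1. Let $y_0$ maximize $\rho$ on $\operatorname{conv}\mathcal Y$. Reset $p=w=\mathbf 1/n$, and form $V_0$ and $U_0$.
2. For $t=1,\dots,K$:
   - Set $\zeta_t=\operatorname{cen}(V_{t-1},U_{t-1})$ and $\ell_t=\ell_{\zeta_t}$. Let $z_t$ be the slope of $\ell_t$.
   - Say that $\lambda$ *passes* if the call at $\theta=\lambda z_t$ gives $\ell_t(\hat y)\ge f_0+4\Delta$. If $0$ passes, accept it. If neither $0$ nor $\Phi/\Delta$ passes, go to step 3. Otherwise bisect $[0,\Phi/\Delta]$ to length at most $\Delta/Z^2$, keeping one passing and one failing endpoint, and accept the passing one.
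   - Let $(\hat x_t,\hat y_t)$ be the accepted output. Add $\hat y_t$ to $\mathcal Y$, and set $p\leftarrow\hat x_t$ and $w\leftarrow w\vee\hat x_t$.
   - Set $V_t=\{\zeta\in V_{t-1}:\ell_\zeta(\hat y_t)\le f_0+3\Delta\}$, and apply (4) with $g_t=g(\hat y_t)$.
   - If $\max_{\operatorname{conv}\mathcal Y}\rho\ge f_0+\Delta$, go to step 3.
3. Set $\Delta\leftarrow6\Delta/7$.

Output a maximizer $\bar y$ of $\rho$ on $\operatorname{conv}\mathcal Y$.

**Theorem 1** (Proximal complexity)**.** *Under Assumption 1, there is $\delta_0=e^{-O(\Lambda)}$ such that, for $\delta\le\delta_0$, Algorithm 1 returns $\bar y$ with*
$$\rho(\bar y)\ge\max_{x\in\mathcal X}\rho(Cx)-\varepsilon/2$$
*after $O(\Lambda^4\Gamma)$ $\delta$-accurate calls. Every call has $\|\theta\|\le e^{O(\Lambda)}$ and anchor entries in $[\delta/(4n),2]$.*

The proof rests on one observation. Inequality (1) bounds both the total movement of the iterates and the mass of their running maximum. Together, these bound the nuclear norm in Lemma 2.

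## 4 Realization by the Agents and the Team Lead

Let $(Ev)(s,a)=v(s)$ and $(Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s')$. Put $B=E-\gamma P$ and $M=E+\gamma P$. We apply Section 3 to
$$\mathcal X=\{x\ge0:B^\top x=b\},\qquad b=(1-\gamma)\big((1-\kappa)\Xi+\kappa\mathbf 1/|\mathcal S|\big),\qquad \kappa=\min\Big\{1,\frac{\varepsilon}{16G}\Big\}.$$
This is the occupancy polytope of a slightly perturbed initial distribution. It lies in the simplex, and the uniform policy gives a strictly positive point.

**Communication** A product with $P$ takes one round: the agents send their entries on $I_i$, and the lead returns the cross-block sums for the outgoing pairs. A product with $P^\top$ also takes one round: the agents send their entries on outgoing pairs, and the lead returns the inflows on $I_i$. In each call, the lead also distributes $\theta$ and collects the vectors $C_i\hat x_i$.

**Local privacy** Internal transition probabilities, interior occupancies and the matrices $C_i$ are never transmitted. We make no stronger privacy claim.

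**The agents' updates** Fix a call, and write $r=C^\top\theta$ and $\varphi(x)=\Omega_{p,w}(x)-\langle r,x\rangle$. The team first runs value iteration for the reward $r$, obtaining a vector $v^\circ$ within $2H$ of the optimal value function in the maximum norm. Set
$$\Lambda_0=2\log\frac{4Hn^2}{\kappa\delta},\qquad\beta=8H(\Lambda_0+2),\qquad\mathcal B=\{v:\|v-v^\circ\|_\infty\le\beta/8\}.$$
An *epoch* starts from $0<x^0\le2$ and $v^0\in\mathcal B$, with $\omega^0=x^0$. For $k=1,\dots,J=\lceil36\beta\rceil$, it performs
$$\begin{aligned}
v^k&=\operatorname*{argmax}_{v\in\mathcal B}\ \Big\langle v,\ e^{k-1}+\sum_{l=1}^{k-1}e^l\Big\rangle-\frac2\beta\|v-v^0\|^2_{\sigma^{k-1}},\\
x^k&=\operatorname*{argmin}_{0\le x\le2}\ \varphi(x)+\langle h^k,x\rangle+\beta\,\Omega_{x^{k-1},\omega^{k-1}}(x),\qquad\omega^k=\omega^{k-1}\vee x^k.
\end{aligned}\tag{6}$$
Here $e^k$, $h^k$ and $\sigma^k$ are the computed values of $B^\top x^k-b$, $Bv^k$ and $M^\top\omega^k$. Both updates separate over coordinates, so each agent performs its own part. The next epoch starts from the averages of $x^1,\dots,x^J$ and $v^1,\dots,v^J$. The first starts from $(\mathbf 1/n,v^\circ)$.

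**Lemma 3** (Cost of a call)**.** *Suppose that $\delta\le1$, that $1/\delta$ and $\|\theta\|$ are at most $e^{O(\Lambda)}$, and that the anchor entries lie in $[\delta/(4n),2]$. Then $O(\Lambda)$ epochs implement a $\delta$-accurate call, using $O(H\Lambda^2)$ rounds of $O(m\Lambda)$ bits each.*

**The output policy** The lead writes $\bar y$ as a convex combination of reports and sends the weights. The agents form the same combination $\tilde x$ of their stored vectors $\hat x$, and play $\pi(a|s)\propto\tilde x(s,a)$.

**Theorem 2** (Round complexity)**.** *Under Assumption 1, for every partition, initial distribution and $\varepsilon>0$, this deterministic protocol outputs a stationary policy with $R^*-R(\pi)\le\varepsilon$ after*
$$O\Big(\frac{\Lambda^6}{1-\gamma}\,\min\Big\{d,\ 1+\Big(\frac L\varepsilon\Big)^{\frac2{3(1+\nu)}}\Big\}\Big)$$
*rounds of $O(m\Lambda)$ bits each. The implied constants are absolute.*

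## 5 A Matching Lower Bound

**Theorem 3.** *There is an absolute constant $Q_0$ with the following property. Let $\nu\in[0,1]$, $\gamma\in[1/2,1)$ and $Q:=(L/\varepsilon)^{1/(1+\nu)}\ge Q_0$, and fix an integer $c\ge1$. There is a family of two-agent instances satisfying Assumption 1, with $G=L$ and $n,d\le(HQ)^{O(c)}$, for which the following holds. Any randomized protocol that sends at most $m^c$ bits per round, and outputs an $\varepsilon$-optimal stationary policy with probability at least $2/3$ on each instance, needs at least*
$$\frac1{2000(1-\gamma)}\Big(\frac L\varepsilon\Big)^{\frac2{3(1+\nu)}}$$
*rounds.*

For $c=2$, these instances have $\Lambda=O(\log(HQ))$, and our protocol respects the bandwidth limit when $Q_0$ is large. Theorem 2 is therefore optimal up to logarithmic factors, jointly in the horizon and the accuracy.

## 6 Conclusion and Discussion

Under Assumption 1, with $\gamma\ge1/2$, large $L/\varepsilon$ and polynomial bandwidth, teamwork planning has worst-case round complexity $\widetilde\Theta\big(H(L/\varepsilon)^{2/(3(1+\nu))}\big)$.

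The upper bound uses the MDP structure, so it does not extend to the arbitrary affinely constrained problems covered by Theorem 1 of Yu *et al.* (2022). It assumes known local models. It also asks the lead to compute means under log-concave distributions, and we have not analyzed the cost of approximating them. Sampled transitions and shared cost constraints are not treated here.

# Appendix

**Roadmap:** Appendix A discusses earlier work and the origin of our tools. Appendix B proves Lemmas 1 and 2, and Appendix C proves Theorem 1. Appendix D proves Lemma 3 and Theorem 2. Appendix E proves Theorem 3. Auxiliary notation is local to each proof.

## A Related Work

**Multi-block methods and concave utilities** Zhang *et al.* (2021) prove $O(1/T)$ rates for general affinely constrained multi-block saddle problems. Single-agent concave utilities have been optimized by Frank–Wolfe steps (Hazan *et al.*, 2019), policy gradients (Zhang *et al.*, 2020) and mirror descent (Moreno *et al.*, 2023).

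**Matrix games and mismatched geometry** The closest upper bound is that of Karmarkar *et al.* (2026). Two of their ideas guide ours: each query should either make progress or reveal a large direction, and a proximal step with several anchors can control changes in the local norm. Their theorem does not directly give Theorem 2. The multipliers of the flow constraints range over a box, and enclosing it in a ball costs a power of $|\mathcal S|$.

The cubic rates of Ouyang (2026), Martínez-Rubio *et al.* (2026) and Loginov *et al.* (2026) count queries to an unknown objective over a known set. Our lead knows the objective but not the set.

**Level methods and entropic updates** Algorithm 1 builds on level methods (Lemaréchal *et al.*, 1995), the classical center-of-gravity method, and corrective entropy projections (Kivinen and Warmuth, 1999). Relative entropy on occupancy measures was used by Peters *et al.* (2010). In (6), the optimistic step follows Rakhlin and Sridharan (2013), and weighting the dual quadratic by primal mass follows Sherman (2017). Jambulapati *et al.* (2022) solve box-simplex games to high accuracy when both sides are regularized. In our analysis, discounting supplies the dual curvature.

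**Lower bounds** Kornowski and Shamir (2025) prove the exponent $2/3$ for deterministic matrix-vector algorithms for games. Shihab (2026) proves a locality bound for distributed dynamic programming that depends on graph distance, which is at most two when there is a lead. Our reduction uses pointer chasing (Nisan and Wigderson, 1991; Mao *et al.*, 2024) and polynomial designs (Nisan and Wigderson, 1994). The scale $J^{-3/2}$ for a chain of length $J$ is familiar from parallel optimization (Nemirovski, 1994).

## B Proofs of Lemmas 1 and 2

### B.1 Proof of Lemma 1

Put $w^+=x\vee w$. Then $\nabla\Omega_{p,w}(x)=\log(x/p)+\log(w^+/w)$. Each coordinate of this gradient is continuous, with derivative $1/x_j$ below $w_j$ and $2/x_j$ above it. This proves convexity and the Bregman bounds.

The three-point identity gives
$$\langle\log(x/p),u-x\rangle=D(u\|p)-D(u\|x)-D(x\|p).\tag{7}$$
Wherever $\log(w^+/w)\ne0$, we have $x=w^+$. Hence
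$$\langle\log(w^+/w),u-x\rangle=D(u\|w)-D(u\|w^+)-D(w^+\|w).$$
Adding the two identities proves (1).

Part (a) is Taylor's theorem in $u$. For (b) and (c), each summand of $D(u\|x)$ is nonnegative and has derivative $1-u_j/x_j$ in $x_j$. This derivative is at most $1$, and at least $1/2$ when $x_j\ge2u_j$. Part (d) follows from Fenchel's inequality $\langle t,u\rangle\le D(u\|x)+\sum_jx_j(e^{t_j}-1)$ and from $e^t-1-t\le t^2$ for $|t|\le1$. ∎

### B.2 Proof of Lemma 2

We use two known facts. Marginals of log-concave functions are log-concave (Prékopa, 1973). A closed halfspace containing the mean of a log-concave density has probability at least $1/e$ (Lovász and Vempala, 2007).

Define
$$\Psi(V,U)=\Big(\frac\alpha{2\pi}\Big)^{\dim U/2}\int_{\Pi_UV}e^{-\alpha\|\zeta(\xi)\|^2/2}\,d\xi ,$$
where integration over $\{0\}$ means evaluation. The integrand is log-concave, because partial minimization preserves convexity. We have $\Psi(V_0,U_0)\le1$, and shrinking $V$ cannot increase $\Psi$.

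**Step 1: enlarging $U$ does not increase $\Psi$.** Add a unit vector $e\perp U$. For fixed $\xi$, the function
$$t\mapsto\min\{\alpha\|\zeta\|^2/2:\ \zeta\in V,\ \Pi_U\zeta=\xi,\ \langle e,\zeta\rangle=t\}$$
is $\alpha$-strongly convex, with minimum $\alpha\|\zeta(\xi)\|^2/2$. The additional integration therefore contributes a factor of at most $\sqrt{2\pi/\alpha}$, which the normalization cancels.

**Step 2: a variance bound.** For any vector $a$, let
$$F(t)=\int_{\Pi_UV}\ \max_{\zeta\in V,\ \Pi_U\zeta=\xi}\exp\Big(-\frac\alpha2\|\zeta-ta/\alpha\|^2\Big)\,d\xi .$$
The integrand is jointly log-concave in $(\xi,t)$. Thus $\log F$ is finite and concave, and $F(t)\le F(0)e^{ct}$ for some $c$ and all $t$. Substituting $\zeta=\zeta(\xi)$ in the maximum gives
$$\mathbb E\,e^{t\langle a,\zeta(\xi)\rangle}\le\exp\big(ct+t^2\|a\|^2/(2\alpha)\big).$$
Expanding at $t=0$ shows that $c$ is the mean, and that $\operatorname{Var}\langle a,\zeta(\xi)\rangle\le\|a\|^2/\alpha$.

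**Step 3: if $U_t=U_{t-1}$, then $\Psi$ is multiplied by at most $0.7$.** Write $g_t=g'+a$, with $g'\in U_{t-1}$, $a\perp U_{t-1}$ and $\|a\|\le\tau$. Use the distribution that defines $\zeta_t$.

With probability at least $1/e$, we have $\langle g',\xi-\mathbb E\xi\rangle\ge0$. By Step 2 and Chebyshev's inequality, $\langle a,\zeta(\xi)-\zeta_t\rangle<-1/2$ has probability at most $4\tau^2/\alpha=1/16$. So with probability at least $1/e-1/16$,
$$\langle g_t,\zeta(\xi)-\zeta_t\rangle\ge-1/2.$$

For such $\xi$, any $\zeta'\in V_t$ in the same fiber satisfies $\langle a,\zeta(\xi)-\zeta'\rangle\ge1/2$. Hence $\|\zeta'-\zeta(\xi)\|\ge1/(2\tau)$. Since $\zeta(\xi)$ is the least-norm point of a convex set containing $\zeta'$,
$$\|\zeta'\|^2\ge\|\zeta(\xi)\|^2+1/(4\tau^2).$$
The integrand at $\xi$ is thus multiplied by at most $e^{-\alpha/(8\tau^2)}=e^{-8}$, or vanishes if the fiber becomes empty. Finally, $(1/e-1/16)(1-e^{-8})>0.3$.

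**Step 4: counting steps.** Let $k=\dim U_K$. If $k\ge1$, the projection of $V_K$ onto $U_K$ contains a cube of side $2r_0/\sqrt k$. Since $\|\zeta\|\le4$ and $\alpha\ge2$, in all cases
$$e^{-8\alpha}(r_0/K)^k\le\Psi(V_K,U_K)\le0.7^{K-k}\le e^{-(K-k)/3}.$$
Therefore $K\le24\alpha+4k\log(K/r_0)$. As $24\alpha=K/2$, we get $K\le8k\log(K/r_0)$.

**Step 5: bounding $k$.** Clearly $k\le d+1$. Suppose $k\ge2$. Let $t_1<\dots<t_k$ be the times at which $U$ grows, and let $e_1,\dots,e_k$ be the Gram–Schmidt vectors of $g_{t_1},\dots,g_{t_k}$. Then $\langle e_j,g_{t_j}-g_{t_{j-1}}\rangle>\tau$ for $j\ge2$.

Put $l_j=t_j-t_{j-1}$, and let $o_j$ be the indicator vector of $(t_{j-1},t_j]$ divided by $\sqrt{l_j}$. The vectors $o_j$ are orthonormal. If $A$ is the matrix of increments, then
$$\mathcal N\ge\sum_{j=2}^ke_j^\top Ao_j\ge\tau\sum_{j=2}^kl_j^{-1/2}\ge\frac{\tau(k-1)^{3/2}}{\sqrt K}.$$
The last step uses Jensen's inequality and $\sum_jl_j\le K$. Since $\tau^2=K/3072$, we obtain $k\le1+15\mathcal N^{2/3}\le16\mathcal N^{2/3}$. ∎

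## C Proof of Theorem 1

Choose $\delta_0\le1$ so that $5K\delta_0\le1$ and $2Z\delta_0\le\Delta$ in every phase. Since $\Delta>\varepsilon/14$, we can take $\delta_0=e^{-O(\Lambda)}$. Let $u$ maximize $\rho(Cx)$ over $\mathcal X$. Call a phase *successful* once $\max_{\operatorname{conv}\mathcal Y}\rho\ge f_0+\Delta$.

**Step 1: until success, $V_t$ contains a ball of radius $1/(3Q)$.** The optimality condition on $\operatorname{conv}\mathcal Y$ gives an affine function $\ell^*$ with $\ell^*\ge\rho$ everywhere and $\ell^*\le f_0+\Delta$ on $\operatorname{conv}\mathcal Y$. Let $z^*$ be its slope. By Assumption 1, for every $h$,
$$f_0+\Delta+\langle z^*,h\rangle\ge\rho(y_0+h)\ge f_0+\langle z_0,h\rangle-L\|h\|^{1+\nu}.$$
Taking $h$ of length $1/Q$ in the direction $z_0-z^*$ gives $\|z^*-z_0\|\le2\Delta Q$. Thus $\ell^*=\ell_{\zeta^*}$, where the first $d$ coordinates of $\zeta^*$ have norm at most $2$ and the last lies in $[0,1]$.

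On the unit ball, $\|g(y)\|\le3Q$. So every $\zeta$ within $1/(3Q)$ of $\zeta^*+(0,\dots,0,1)$ satisfies $\ell^*\le\ell_\zeta\le\ell^*+2\Delta$ there. It also has norm at most $\sqrt8+1/3<4$, and therefore belongs to $V_t$. In particular, all centers are well defined.

**Step 2: the potential.** Suppose that $\rho(Cu)\ge f_0+6\Delta$. Let $p_t,w_t$ be the anchors after step $t$, and let $x_t$ be the exact solution of the accepted call. Put $\Phi_t=D(u\|p_t)+D(u\|w_t)$. We prove by induction that the line search always accepts, and that
$$\Phi_t+\sum_{s=1}^tD(x_s\|p_{s-1})\le2\log n+2t\delta\le\Phi.\tag{8}$$
This holds at $t=0$.

At step $t$, put $\psi(\lambda)=\ell_t(Cx(\lambda z_t))$. Since $\|z_t\|\le Z$, the value $\ell_t(\hat y)$ is within $\Delta$ of $\psi(\lambda)$. By (2), $\psi$ is $Z^2$-Lipschitz. Also $\ell_t(Cu)\ge f_0+6\Delta$, because $\zeta_t\in V_0$. The optimality of $x=x(\lambda z_t)$ and (1) give
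$$\lambda\big(f_0+6\Delta-\psi(\lambda)\big)\le\Phi_{t-1}-D(u\|x)-D(u\|x\vee w_{t-1})-D(x\|p_{t-1}).\tag{9}$$
At $\lambda=\Phi/\Delta$, this implies $\psi(\lambda)\ge f_0+5\Delta$. That value therefore passes, and the search accepts.

A failing endpoint has $\psi<f_0+5\Delta$. Hence the accepted $\lambda$ is either zero or satisfies $\psi(\lambda)\le f_0+6\Delta$. In both cases, the left side of (9) is nonnegative. By Lemma 1(b), replacing $x_t$ with $\hat x_t$ raises the potential by at most $2\delta$. This proves (8).

**Step 3: the phase succeeds.** Keep the hypothesis of Step 2, and suppose that all $K$ steps end without success. By (8) and Lemma 1(c), $\|w_K\|_1\le2+2\Phi\le4\Phi$.

Put $W=\operatorname{diag}(w_K)$, and let $A$ have columns $x_t-p_{t-1}$ for $2\le t\le K$. Both $x_t$ and $p_{t-1}$ are at most $w_K$. Lemma 1(a) and (8) therefore bound the nuclear norm:
$$\|CA\|_*\le\|CW^{1/2}\|_F\,\|W^{-1/2}A\|_F\le\sqrt{4\Phi}\sqrt{2\Phi}<3\Phi.$$
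By (3), $\hat y_t-\hat y_{t-1}$ is within $5\delta$ of $C(x_t-p_{t-1})$. The matrix of increments $g_t-g_{t-1}$ thus has nuclear norm at most $Q(3\Phi+5K\delta)\le4Q\Phi$.

Every $\zeta\in V_t$ satisfies $\ell_\zeta(\hat y_t)\le f_0+3\Delta\le\ell_t(\hat y_t)-\Delta$. This says that $\langle g_t,\zeta-\zeta_t\rangle\le-1$. Lemma 2, with the ball from Step 1, now contradicts (5).

**Step 4: summing over phases.** Initially, the gap $\rho(Cu)-\max_{\operatorname{conv}\mathcal Y}\rho$ is at most $2G=7\Delta$. A phase that begins with gap at most $7\Delta$ ends with gap at most $6\Delta$: either the gap was already that small, or Step 3 applies. Hence the final gap is at most $\varepsilon/2$.

There are $O(\Lambda)$ phases, each with $K=O(\Lambda^{5/3}\Gamma)$ steps. Each step makes $O(\log(2+\Phi Z^2/\Delta^2))=O(\Lambda)$ calls. Finally, $\|\theta\|\le\Phi Z/\Delta\le e^{O(\Lambda)}$, and the anchor bounds follow from (3). ∎

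## D Proofs of Lemma 3 and Theorem 2

### D.1 Proof of Lemma 3

**Precision.** The lead first rounds $\theta$ with Euclidean error at most $\delta/(8n)$. Define $r$ and $\varphi$ using the rounded vector, and let $x^*$ minimize $\varphi$ over $\mathcal X$. By (2), $\|x^*-x(\theta)\|_\infty\le\delta/(8n)$.

Messages are rounded so that each computed product has entrywise error at most $\eta\le1$. The weights $\sigma^k$ are rounded upward and replaced by their running maximum. Since $\omega^k$ is nondecreasing, they satisfy
$$M^\top\omega^k\le\sigma^k\le M^\top\omega^k+\eta\mathbf 1,\qquad\sigma^k\ge\sigma^{k-1}.$$

**Step 1: the multiplier lies in $\mathcal B$.** Let $\mathcal L(x,v)=\varphi(x)+\langle v,B^\top x-b\rangle$. Since $x^*>0$, there is $v^*$ with $\nabla\varphi(x^*)+Bv^*=0$. For the Bellman optimality operator $\mathcal T$ of the reward $r$, this gives
$$(\mathcal Tv^*-v^*)(s)=\max_a\nabla\Omega_{p,w}(x^*)(s,a).$$
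The right side is at most $2\log(4n/\delta)$. Every state has an action with $x^*(s,a)\ge b_s/n\ge\kappa/(Hn^2)$, so the right side is at least $\log(\kappa/(2Hn^2))$. By contraction, $v^*$ is within $H\Lambda_0$ of the fixed point of $\mathcal T$.

Value iteration from zero, with error at most $1$ per step, comes within $2H$ of that fixed point after $\lceil H\log(1+\|r\|_\infty)\rceil=O(H\Lambda)$ steps. Hence $v^*\in\mathcal B$. Note that $\mathcal B$ has diameter $\beta/4$ in the maximum norm.

**Step 2: the dual updates.** Let $F_0=0$ and
$$F_k(v)=\Big\langle v,\sum_{l=1}^ke^l\Big\rangle-\frac2\beta\|v-v^0\|^2_{\sigma^{k-1}}.$$
Let $v^k+t^k$ maximize $F_k$ on $\mathcal B$. The function maximized by $v^k$ is $F_k-\langle\cdot,e^k-e^{k-1}\rangle$, which is at most $F_{k-1}+\langle\cdot,e^{k-1}\rangle$. Its strong concavity gives
$$\max_{\mathcal B} F_k\le\max_{\mathcal B} F_{k-1}+\langle v^k,e^k\rangle+\langle t^k,e^k-e^{k-1}\rangle-\frac2\beta\|t^k\|^2_{\sigma^{k-1}}.$$
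We have $\|Bt^k\|_\infty\le\beta/2$, and $(Bt^k)^2\le2M\big((t^k)^2\big)$ entrywise by Cauchy–Schwarz. Lemma 1(d) yields
$$\langle Bt^k,x^k-x^{k-1}\rangle\le\beta D(x^k\|x^{k-1})+\frac2\beta\|t^k\|^2_{M^\top x^{k-1}}.$$
Since $M^\top x^{k-1}\le\sigma^{k-1}$, summing over $k$ gives, for all $v\in\mathcal B$,
$$\sum_{k=1}^J\big[\mathcal L(x^k,v)-\mathcal L(x^k,v^k)\big]\le\frac2\beta\|v-v^0\|^2_{M^\top\omega^J}+\beta\sum_{k=1}^JD(x^k\|x^{k-1})+O(J\beta n\eta).\tag{10}$$
The last term collects the rounding errors. Errors in $e^k$ are paired with vectors of $\ell_1$ norm at most $n\beta/4$, and the error in the weights costs at most $n\beta\eta/8$.

**Step 3: the primal updates.** Fix $0\le u\le2$. Combine the optimality condition for $x^k$ with (1) and with $\varphi(u)\ge\varphi(x^k)+\langle\nabla\varphi(x^k),u-x^k\rangle+D(u\|x^k)$. Summing gives
$$\sum_{k=1}^J\big[\mathcal L(x^k,v^k)-\mathcal L(u,v^k)+D(u\|x^k)\big]\le2\beta D(u\|x^0)-\beta D(u\|\omega^J)-\beta\sum_{k=1}^JD(x^k\|x^{k-1})+2Jn\eta.\tag{11}$$
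The rows of $M$ sum to at most $2$. By Lemma 1(c) and $\omega^J\le2u+(\omega^J-2u)_+$,
$$\frac2\beta\|v-v^0\|^2_{M^\top\omega^J}\le\frac4\beta\|v-v^0\|^2_{M^\top u}+\frac\beta2D(u\|\omega^J).$$

Add (10) and (11) with $v=v^*$, and pass to the averages $\bar x,\bar v$ by convexity. Since $\mathcal L(\bar x,v^*)\ge\varphi(x^*)$, we obtain
$$\varphi(x^*)-\mathcal L(u,\bar v)+D(u\|\bar x)\le\frac1J\Big[2\beta D(u\|x^0)+\frac4\beta\|v^*-v^0\|^2_{M^\top u}\Big]+O(\beta n\eta).\tag{12}$$

**Step 4: each epoch halves the error.** Let $q=E^\top x^*$. Feasibility gives $\gamma P^\top x^*\le q$, and hence $M^\top x^*\le2q$. Put $t=\bar v-v^*$ and
$$D_0=D(x^*\|x^0),\quad a_0=\frac{\|v^0-v^*\|_q^2}{\beta^2},\quad D_1=D(x^*\|\bar x),\quad a_1=\frac{\|t\|_q^2}{\beta^2}.$$
Taking $u=x^*$ in (12) gives
$$D_1\le\frac\beta J(2D_0+8a_0)+O(\beta n\eta).\tag{13}$$

Next take $u=x^*(1+\xi)$ entrywise, where $\xi=-Et/\beta$. Then $|\xi|\le1/4$. The inequality $(1+c)\log(1+c)-c\le c^2$ gives $D(u\|x^*)\le\sum_jx_j^*\xi_j^2=a_1$. Using $2(Et)(Pt)\le(Et)^2+P(t^2)$ and $\gamma P^\top x^*\le q$, we get
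$$\sum_jx^*_j(Et)_j(Bt)_j\ge\frac{1-\gamma}2\|t\|_q^2 .$$
Now use $\nabla\varphi(x^*)=-Bv^*$, the upper Bregman bound in Lemma 1, and $\beta\ge8H$:
$$\mathcal L(u,\bar v)-\varphi(x^*)\le2D(u\|x^*)+\langle Bt,u-x^*\rangle\le2a_1-\frac{\beta}{2H}a_1\le-2a_1.$$

To bound $D(u\|x^0)$, put $s_j=\log(x^0_j/x^*_j)$. Fenchel's inequality gives $-\xi_js_j\le e^{s_j}-1-s_j+\xi_j^2$. By (7),
$$D(u\|x^0)=D(u\|x^*)+D_0-\sum_jx_j^*\xi_js_j\le2a_1+2D_0.$$
Also $M^\top u\le\frac52q$. So (12) gives
$$2a_1\le\frac\beta J(4a_1+4D_0+10a_0)+O(\beta n\eta).$$
Together with (13) and $J\ge36\beta$, this proves
$$D_1+a_1\le\tfrac12(D_0+a_0)+O(\beta n\eta).$$

**Step 5: output and cost.** The initial error is at most $\log n+1$. With a suitable $\eta=e^{-O(\Lambda)}$, after $O(\Lambda)$ epochs we have $D(x^*\|\bar x)\le(\delta/(16n))^2$. Lemma 1(a) then gives $\|\bar x-x^*\|_\infty\le\delta/(8n)$.

Set $\hat x=\bar x+\frac\delta{2n}\mathbf 1$. The agents send $C\hat x$ with Euclidean error at most $\delta$, and the lead projects it onto the unit ball to obtain $\hat y$. This pair satisfies (3).

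Each epoch takes $O(J)=O(H\Lambda)$ rounds. Every transmitted number has magnitude $e^{O(\Lambda)}$ and precision $e^{-O(\Lambda)}$, so it needs $O(\Lambda)$ bits. ∎

### D.2 Proof of Theorem 2

Suppose that $x(s,a)=q(s)\pi(a|s)$. Then $B^\top x=(I-\gamma P_\pi^\top)q$, where $P_\pi$ is the state transition matrix of $\pi$. The inverse of $I-\gamma P_\pi^\top$ has $\ell_1$ operator norm at most $H$. So the occupancy measure $x^\pi_{\Xi'}$ of $\pi$ from any initial distribution $\Xi'$ satisfies
$$\|x-x^\pi_{\Xi'}\|_1\le H\,\|B^\top x-(1-\gamma)\Xi'\|_1.\tag{14}$$
Applied to an optimal policy, this shows that $\max_{\mathcal X}\rho(Cx)\ge R^*-2\kappa G$.

Run Algorithm 1 with $\delta=\min\{\delta_0,\varepsilon/(24GH)\}$. The lead rounds the final weights to a probability vector within $\delta$ in $\ell_1$. Sending them takes at most one round per report.

Let $x'\in\mathcal X$ be the corresponding combination of the exact solutions of the calls. Then $\|Cx'-\bar y\|\le3\delta$ and $\|\tilde x-x'\|_1\le\delta$. By (14), $\|\tilde x-x^\pi\|_1\le2H\delta+2\kappa$. Both $Cx^\pi$ and $\bar y$ lie in the unit ball, so Theorem 1 gives
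$$R^*-R(\pi)\le\varepsilon/2+G\big(4\kappa+(2H+4)\delta\big)\le\varepsilon .$$
Multiplying the bounds of Theorem 1 and Lemma 3 gives $O(H\Lambda^6\Gamma)$ rounds. ∎

## E Proof of Theorem 3

**Pointer chasing.** Alice and Bob hold maps $f_A,f_B:[W]\to[W]$. Put $f_r=f_A$ for odd $r$ and $f_r=f_B$ for even $r$. Let $u_0=1$ and $u_r=f_r(u_{r-1})$. We use the following result of Mao *et al.* (2024, Corollary 1.3). There is an absolute constant $c_1>0$ such that every randomized protocol with at most $k-1$ alternating messages, Alice speaking first, that computes $u_k\bmod2$ with error at most $1/3$ communicates at least $c_1W/k$ bits.

**Parameters.** Set
$$h=\lfloor H\rfloor,\qquad J=\lfloor Q^{2/3}/200\rfloor-1,\qquad k=Jh,\qquad\eta=\frac1{4(k+1)}.$$
Choose a prime $q$ between $(3c+2)/\eta$ and twice that number, and let $W=q^{3c+3}$. Identify each label $u\in[W]$ with a polynomial of degree at most $3c+2$ over $\mathbb F_q$, and let $\Sigma_u\subset\mathbb F_q^2$ be its graph. Each graph has $q$ points, and two distinct graphs share at most $\eta q$ points.

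For $0\le j\le J$, let $\chi_{j,u}\in\mathbb R^{(J+1)q^2}$ be the indicator of $\{j\}\times\Sigma_u$ divided by $\sqrt q$. These are unit vectors.

**The MDP.** There are $k$ layers, grouped into $J$ stages. Stage $j$ consists of layers $jh,jh-1,\dots,(j-1)h+1$, which are visited in that order. Agent 1 owns the odd layers and agent 2 the even ones. Each agent also owns an absorbing sink. The *feature* of a state is its column in its owner's matrix $C_i$, and is zero unless specified.

- Stage $j$ has a start state, where action $u$ leads to a holding state with feature $-\gamma^{2h}\chi_{j,u}$. The holding state has one action. It stays in place with probability $\gamma$, and otherwise moves to the decision state $(jh,\sigma)$, with $\sigma$ uniform in $\Sigma_u$. These states belong to the owner of layer $jh$.
- Layer $r$ has a decision state $(r,\sigma)$ for each $\sigma\in\mathbb F_q^2$, with actions $u\in[W]$. Action $u$ is *valid* if $\sigma\in\Sigma_{f_r(u)}$. Invalid actions lead to the owner's sink.
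- If $r$ is not the last layer of its stage, a valid action $u$ leads to an exit state of layer $r$, indexed by a uniform $\sigma'\in\Sigma_u$. The only action there leads to $(r-1,\sigma')$.
- In the last layer of stage $j$, a valid action $u$ leads to an absorbing state of the same owner, with feature $\chi_{j-1,u}$.
- Agent 1 owns an answer state, where action $u$ leads to an absorbing state of its own with feature $\gamma^{2h}\chi_{J,u}/(1+\gamma)$.

The initial distribution is uniform on the $J$ start states and the answer state. Put
$$c_*=\frac{\gamma^{2h+1}}{(1+\gamma)(J+1)}\ge\frac1{64(J+1)},\qquad\rho(y_1,y_2)=-\frac L8\big\|y_1+y_2-c_*\chi_{0,u_0}\big\|^{1+\nu}.$$
The bound on $c_*$ uses $\gamma^H\ge1/4$. The subgradients of $\|\cdot\|^{1+\nu}$ are $\nu$-Hölder with constant at most $4$, and $(y_1,y_2)\mapsto y_1+y_2$ has norm $\sqrt2$. On the unit ball, the supergradients of $\rho$ have norm at most $\frac L8\cdot2\sqrt2(\sqrt2+1)<L$. So Assumption 1 holds with $G=L$.

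Only exit states lead to the other block, and their transitions do not depend on $f_A$ or $f_B$. Hence the lead's data are fixed. Agent 1's data depend only on $f_A$, and agent 2's only on $f_B$. Moreover, $m\le2(J+1)q^2+2kq^2\le q^3$ and $n,d\le(HQ)^{O(c)}$.

**Occupancies.** Condition on starting in stage $j$. The holding states have total normalized occupancy $\gamma/(1+\gamma)$. The expected discount on arrival at the first decision state is $\gamma^2/(1+\gamma)$, and the holding time is independent of the labels. An absorbing state with nonzero feature can be reached only $2h-1$ steps later.

Stage $j$ therefore contributes
$$c_*\,\mathbb E\big[\chi_{j-1,u'}\mathbf 1\{\text{no sink is reached}\}-\chi_{j,u}\big]$$
to $y_1+y_2$. Here $u$ is the action at the start state and $u'$ is the action in the last layer. The answer state contributes $c_*\mathbb E\chi_{J,u}$, where $u$ is the action taken there.

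**The optimal value is zero.** Play $u_{jh}$ at the start of stage $j$, play $u_{r-1}$ in layer $r$, and answer $u_k$. Every action taken is valid. The contributions telescope to $c_*\chi_{0,u_0}$, so $R^*=0$.

**Near-optimal policies reveal $u_k$.** Fix any policy, and let $z=\sum_{j=0}^J\chi_{j,u_{jh}}$. Then $\|z\|=\sqrt{J+1}$.

Condition again on stage $j$. For each of its layers $r$, let $a_r$ be the probability of visiting some $(r,\sigma)$ with $\sigma\in\Sigma_{u_r}$. Let $a_{(j-1)h}$ be the expected inner product of $z$ with the feature of the absorbing state reached.

If $\sigma\notin\Sigma_{u_r}$, then action $u_{r-1}$ is invalid at $(r,\sigma)$. The graph of every other action has at most an $\eta$ fraction of its points in $\Sigma_{u_{r-1}}$. Hence $a_{r-1}\le a_r+\eta$. Also $a_{jh}=\mathbb E\langle z,\chi_{j,u}\rangle$ for the starting action $u$. Thus each stage contributes at most $c_*h\eta$ to $\langle z,y_1+y_2\rangle$.

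Suppose that the answer is $u_k$ with probability at most $1/2$. Then
$$\langle z,\ c_*\chi_{0,u_0}-y_1-y_2\rangle\ge c_*\big(1-\tfrac12-(k+1)\eta\big)=c_*/4.$$
It follows that
$$\|y_1+y_2-c_*\chi_{0,u_0}\|\ge\frac1{256(J+1)^{3/2}}\ge\frac{11}Q.$$
The loss is then at least $\frac L8(11/Q)^{1+\nu}>\varepsilon$. So every $\varepsilon$-optimal policy answers $u_k$ with probability greater than $1/2$.

**Simulation.** Given a $T$-round protocol, let Alice simulate agent 1 and the lead, and let Bob simulate agent 2. Alice reads $u_k$ from agent 1's policy and appends its parity to her last message. With an initial empty message from Alice, this uses $2T+1$ messages and at most $Tq^{3c}+1$ bits.

If $2T+1\le k-1$, the pointer-chasing bound requires
$$kq^{3c}\ge c_1q^{3c+3}/k.$$
Since $k\le q$, this fails once $q>1/c_1$, which holds for large $Q_0$. Therefore $T\ge(k-1)/2$. For large $Q_0$, we have $k\ge HQ^{2/3}/800$ and $k\ge5$, so $T\ge HQ^{2/3}/2000$. ∎
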